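# Convergence Rates for GMM with Partially Missing Data at Almost Every Selection Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franguridi and Moon (2025) estimate the identified set of a GMM model with arbitrarily missing data and prove Hausdorff consistency, without a rate. We determine which rates can be guaranteed at almost every value of the selection probability. We assume compact supports, moments that are Lipschitz in a $d$-dimensional parameter, and incomplete units that on their own are strictly compatible with every parameter value. For $d\ge2$, a rate $r_n\downarrow0$ can then be guaranteed if and only if $\sum_n n^{-3/2}r_n^{-d}<\infty$. The best exponent is therefore $1/(2d)$, and the plug-in estimator attains it without tuning. For $d\ge3$, the lower bound holds for every estimator, on an interval of selection probabilities, in a linear regression whose instruments are strong, confined to a ball, and partly missing. There the outcome density of the incomplete units may have any order of smoothness below $d-2$, whereas order $d-2$ restores the root-$n$ rate almost everywhere.

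**Keywords:** partial identification, attrition, Hausdorff distance, lower bounds, missing instruments

**JEL codes:** C14, C23, C26

## 1 Introduction

When nothing is assumed about why observations are missing, moment conditions usually identify only a set of parameter values (Manski, 1989). Franguridi and Moon (2025), henceforth FM, describe this set through a support function that can be estimated at the root-$n$ rate. They deduce that the set itself can be estimated consistently. In this paper, we ask how far that conclusion can be strengthened.

No rate holds uniformly, because a new component of the identified set can appear as the selection probability $p$ crosses a particular value. One might expect such values to be negligible, and the root-$n$ rate to hold at all others, at least in linear models. We show that this is false and find the correct rate.

We hold fixed the distributions of the complete and incomplete units and vary $p$. We assume compact supports, Lipschitz moments, and a slackness condition on the incomplete units. Under these assumptions, the plug-in estimator converges at rate $r_n\downarrow0$ for almost every $p$ whenever
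$$
\sum_{n\ge1} n^{-3/2}\,r_n^{-d}<\infty, \tag{1}
$$
where $d$ is the number of parameters. Bounds on any one coefficient converge at the root-$n$ rate for almost every $p$ at which they are defined.

Our main result is an example showing that (1) cannot be weakened. It is a linear instrumental variables regression with $d\ge3$ coefficients, one overidentifying restriction, and instruments that are missing for some units. If (1) fails, every estimator misses the rate $r_n$ at almost every $p$ in an open interval. This is a statement about fixed distributions, and it holds even when $p$ is the only unknown. We also find the smoothness of the outcome density at which such examples cease to exist.

Existing rates for identified sets rest on restrictions on their geometry. Chernozhukov, Hong, and Tamer (2007) assume a polynomial minorant, which Kaido, Molinari, and Stoye (2022) relate to constraint qualifications. Beresteanu and Molinari (2008) and Bontemps, Magnac, and Maurin (2012) obtain root-$n$ rates for convex sets in linear models with interval outcomes. Closest to our setting, Dunias (2026) obtains a root-$n$ Hausdorff rate with missing covariates under an assumed error bound. For finite linear programs, Cho and Russell (2024) enforce regularity by random perturbation, and Voronin (2025) estimates the value at the root-$n$ rate without a constraint qualification. Our example shows that linearity and a generic value of $p$ do not give this rate for the set in FM's model.

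The example combines two classical ideas. One is Whitney's (1935) function with an interval of critical values, in the additive form of Grinberg (1985). The other is the Fourier representation of a function as a mixture of ridge functions (Barron, 1993). The new step is to realize such a function as the identifying restriction of a linear regression, with only an arbitrarily small loss of smoothness.

Section 2 sets up the model and constructs its identified sets. Section 3 gives the upper and lower bounds, and Section 4 draws the consequences for testing. Section 5 varies the assumed support in place of $p$, and Section 6 closes the paper. The appendices contain the proofs.

## 2 Setup and the identified set

We observe $n$ independent copies of $W=(S,Z_1',SZ_2')'$, where $S\in\{0,1\}$. We call units with $S=1$ stayers and units with $S=0$ attriters. The parameter $\theta\in\Theta\subset\mathbb R^d$ satisfies $\mathbb E\,\phi(Z_1,Z_2,\theta)=0$, and $Z_t$ lies in a known set $\mathcal Z_t$.

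A *design* consists of $\Theta,\mathcal Z_1,\mathcal Z_2,\phi$, the law of $(Z_1,Z_2)$ among stayers, and the law of $Z_1$ among attriters. Together with $p=P(S=1)\in(0,1)$, it determines the law $P_p$ of the data. Define
$$
\mu(\theta)=\mathbb E[\phi(Z_1,Z_2,\theta)\mid S=1],\qquad
h(u,\theta)=\mathbb E\Big[\max_{z_2\in\mathcal Z_2}u'\phi(Z_1,z_2,\theta)\,\Big|\,S=0\Big],
$$
and $\psi_p(u,\theta)=p\,u'\mu(\theta)+(1-p)h(u,\theta)$.

**Assumption 1.** The sets $\Theta,\mathcal Z_1,\mathcal Z_2$ are compact. The function $\phi$ is continuous, and Lipschitz in $\theta$ uniformly in $(z_1,z_2)$.

**Assumption 2** (slackness)**.** $h(u,\theta)>0$ for all $u\ne0$ and $\theta\in\Theta$.

Under Assumption 1, Propositions 1 and 2 of FM state that the sharp identified set is the compact set
$$
\Theta_I(p)=\{\theta\in\Theta:\ \psi_p(u,\theta)\ge0\text{ for all }u\in\mathbb B\},
$$
where $\mathbb B$ is the closed unit ball. Assumption 2 says that zero is interior to the set of moments the attriters can generate. By compactness, it gives $h(u,\theta)\ge\kappa\|u\|$ for some $\kappa>0$.

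**Example 1** (fixed effects)**.** Let $Z_t=(X_t',Y_t)'$ and $\phi=(X_1',X_2')'\,(Y_2-Y_1-(X_2-X_1)'\theta)$. Suppose that among attriters $Z_1$ lies in the interior of $\mathcal Z_2$ and $\mathbb E[X_1X_1'\mid S=0]$ is nonsingular. Then Assumption 2 holds. Indeed, $z_2=Z_1$ gives $u'\phi=0$, and a nearby $z_2$ gives $u'\phi>0$ unless $u_2=0$ and $u_1'X_1=0$.

**Example 2** (missing instruments)**.** Let $Z_1=(X',Y)'$, $Z_2=V$, and $\phi=V(Y-X'\theta)$, with $\Theta$ and $\mathcal Z_2$ closed Euclidean unit balls. For instance, $V$ may consist of second-wave measurements that instrument a first-wave regression. Put $a(\theta)=\mathbb E[\,|Y-X'\theta|\mid S=0]$. Then $h(u,\theta)=\|u\|a(\theta)$, and
$$
\Theta_I(p)=\{\theta\in\Theta:\ p\|\mu(\theta)\|\le(1-p)a(\theta)\}. \tag{2}
$$
We call this an *IV design* if $(X,Y)$ is bounded and $a>0$ on $\Theta$, so that Assumptions 1 and 2 hold. It has *smoothness $s$* if, among attriters, $Y$ given $X=x$ has a density whose $C^s(\mathbb R)$ norm is bounded in $x$. Here $C^s$ requires $\lfloor s\rfloor$ bounded continuous derivatives, the last being Hölder of order $s-\lfloor s\rfloor$ when $s$ is not an integer.

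Condition (2) compares two convex functions, and the next proposition shows how much freedom this leaves.

**Proposition 1** (realization)**.** *Let $p_0\in(0,1)$, $s\ge0$, and $\sigma>s+2$. Let $G(\theta)=G_0(\theta)+\sum_{j=1}^d f_j(\theta_j)$, where $G_0$ is infinitely differentiable on $\mathbb R^d$ and each $f_j\in C^\sigma(\mathbb R)$ has compact support. There are an IV design with $d+1$ instruments and smoothness $s$, and a number $\varepsilon\in(0,1)$, such that for all $p$,*
$$
\Theta_I(p)=\{\theta\in\Theta:\ G(\theta)\le t(p)\},\qquad t(p)=\frac1\varepsilon\Big(1-\frac{p(1-p_0)}{p_0(1-p)}\Big).
$$
*If $|t(p)|<1/2$, then $\mathbb E[VX']$ has rank $d$ whatever the missing instruments are.*

*Proof.* Appendix A. ∎

**Remark 2.1.** Every compact set is the zero set of a smooth nonnegative function. Hence every compact subset of $\Theta$ is the sharp identified set of some IV design.

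## 3 Estimation

Let $\hat\psi(u,\theta)$ be the sample mean of $S\,u'\phi(Z_1,Z_2,\theta)+(1-S)\max_{z_2\in\mathcal Z_2}u'\phi(Z_1,z_2,\theta)$. FM's estimator is
$$
\hat\Theta_I=\Big\{\theta\in\Theta:\ \min_{u\in\mathbb B}\hat\psi(u,\theta)\ge-\eta_n\Big\}.
$$
They require $\sqrt n\,\eta_n\to\infty$. We instead take $0\le\eta_n=O(n^{-1/2})$, which includes the plug-in choice $\eta_n=0$. The Hausdorff distance $d_H$ is defined as zero between two empty sets, and as infinite if exactly one set is empty.

**Theorem 1** (upper bounds)**.** *Let Assumptions 1 and 2 hold.*

*(i) There is a constant $C$ such that, for all $n$ and $r\in(0,1]$,*
$$
\int_0^1P_p\big(d_H(\hat\Theta_I,\Theta_I(p))>r\big)\,dp\le\frac{C}{r^d\sqrt n}.
$$

*(ii) If $r_n\downarrow0$ satisfies (1), then $d_H(\hat\Theta_I,\Theta_I(p))=o_P(r_n)$ for almost every $p$.*

*(iii) If $T:\Theta\to\mathbb R$ is continuous, then $\max_{\hat\Theta_I}T-\max_{\Theta_I(p)}T=O_P(n^{-1/2})$ for almost every $p$ with $\Theta_I(p)\ne\emptyset$.*

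*Proof.* Appendix B. ∎

The identified set grows as $p$ falls, and it can enter a new cell of diameter $r$ only $O(r^{-d})$ times. A large error requires $p$ to lie within about $n^{-1/2}$ of one of these entry times. The next theorem shows that this count is sharp in a linear model. In it, $\tilde\Theta_n$ is any sequence of set estimators, and it may use knowledge of the design.

**Theorem 2** (lower bounds)**.** *Let $d\ge3$, $0\le s<d-2$, and $p_0\in(0,1)$. There are an IV design with $d+1$ instruments and smoothness $s$, an open interval $J\ni p_0$, and $c>0$ with the following properties. For $p\in J$, the set $\Theta_I(p)$ has nonempty interior, and $\mathbb E[VX']$ has rank $d$ whatever the missing instruments are. Moreover:*

*(i) For all $p,q\in J$, $\ d_H(\Theta_I(p),\Theta_I(q))\ge c\,|p-q|^{1/d}$.*

*(ii) Every $\tilde\Theta_n$ satisfies*
$$
\liminf_{n\to\infty}\frac1{|J|}\int_JP_p\big(d_H(\tilde\Theta_n,\Theta_I(p))\ge c\,n^{-1/(2d)}\big)\,dp\ge\frac13 .
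$$

*(iii) Let $r_n\downarrow0$ violate (1). For every $\tilde\Theta_n$, almost every $p\in J$ satisfies*
$$
\limsup_{n\to\infty}P_p\big(d_H(\tilde\Theta_n,\Theta_I(p))\ge Kr_n\big)\ge\frac13\quad\text{for all }K>0.
$$

*Proof.* Appendix C. ∎

Thus the best guarantee on average over $p$ is exactly $n^{-1/(2d)}$. At almost every fixed $p$, the rate $\big((\log n)^{\gamma}/\sqrt n\big)^{1/d}$ can be guaranteed if and only if $\gamma>1$.

**Remark 3.1.** Parts (i)–(iii) also hold for $d=2$ with a nonlinear moment. Take $G$ from Lemma 2 in Appendix C, $\phi=Z_2-1-G(\theta)$, $\mathcal Z_2=[-3,3]$, and $Z_2=0$ for stayers. Assumptions 1 and 2 hold, and $\Theta_I(p)=\{G\le2-3p\}$, so the same proof applies with $J=(1/3,2/3)$. Condition (1) is therefore exact for every $d\ge2$.

**Remark 3.2.** Under FM's tuning, $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$. Since $\psi_p$ is Lipschitz in $p$, we then have $\hat\Theta_I\supset\Theta_I(p-c_1\eta_n)$ with probability tending to one, for some $c_1>0$. By part (i), their estimator errs by at least a multiple of $\eta_n^{1/d}$ at every $p\in J$.

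Within IV designs, neither restriction on $d$ and $s$ in Theorem 2 can be relaxed.

**Theorem 3** (smoothness threshold)**.** *Consider an IV design with any number of instruments. If $d\le2$, or if the design has smoothness $d-2$, then $d_H(\hat\Theta_I,\Theta_I(p))=O_P(n^{-1/2})$ for almost every $p$.*

*Proof.* Appendix D. ∎

For $d\ge3$, the guaranteed exponent therefore stays at $1/(2d)$ for all $s<d-2$ and jumps to $1/2$ at $s=d-2$.

## 4 Inference

The same exponent governs confidence regions and tests of $H_0:\theta=\theta_0$.

**Corollary 1.** *Let $\alpha\in(0,1)$.*

*(i) Under Assumption 1, there is a constant $C_0$, depending only on $\phi,\Theta,\mathcal Z_1,\mathcal Z_2$, with the following property. If $\eta_n=\sqrt{C_0/(\alpha n)}$, then $\hat\Theta_I$ contains the identified set with probability at least $1-\alpha$, for every $n$ and every distribution.*

*(ii) In the design of Theorem 2, consider any tests with*
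$$
\limsup_{n\to\infty}\ \sup_{p\in J}\ \sup_{\theta\in\Theta_I(p)}P_p(\text{reject }\theta)\le\alpha .
$$
*For every $p\in J$ and every positive $\gamma_n=o(n^{-1/(2d)})$, there are $\theta_n\in\Theta$ such that $\operatorname{dist}(\theta_n,\Theta_I(p))\ge\gamma_n$ for large $n$ and $\limsup_nP_p(\text{reject }\theta_n)\le\alpha$.*

*Proof.* Appendix E. ∎

Under Assumption 2, Theorem 1 applies to the region in part (i). On average over $p$, it therefore attains the order in part (ii). Its projection on any coordinate has endpoints within $O_P(n^{-1/2})$ of the sharp bounds, for almost every $p$ at which these exist.

## 5 Extension to the choice of support

A researcher cannot choose $p$. FM point out, however, that $\mathcal Z_2$ need only contain the true support, and this freedom gives a guarantee for each fixed distribution.

Let $\mathcal Z_2(\lambda)\subset\mathcal Z_2$, $\lambda\in(0,1)$, be increasing compact sets that contain the true support. Write $\psi^\lambda$, $\Theta_I^\lambda$, and $\hat\Theta_I^\lambda$ for the corresponding objects.

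**Assumption 3.** For some $\kappa>0$, $\psi^{\lambda_2}(u,\theta)\ge\psi^{\lambda_1}(u,\theta)+\kappa(\lambda_2-\lambda_1)\|u\|$ for all $u$, $\theta$, and $\lambda_1<\lambda_2$.

**Proposition 2.** *Fix the distribution of the data. Under Assumptions 1 and 3, all parts of Theorem 1 hold with $\lambda$ in place of $p$.*

*Proof.* Appendix F. ∎

In an IV design, Assumption 3 holds for balls of radius $1+\lambda$. Drawing $\lambda$ at random thus secures the rates of Theorem 1 for the identified set under the enlarged support. The lower bound also persists. In (2), the larger radius only multiplies the odds $(1-p)/p$ by $1+\lambda$, so Theorem 2(i)–(iii) hold on a shifted interval, which still contains $p_0$ for small $\lambda$.

## 6 Conclusion

Under Assumptions 1 and 2 and for $d\ge2$, the rates that can be guaranteed for FM's identified set at almost every selection probability are exactly those satisfying (1). For $d\ge3$, linear moments and strong instruments do not improve on this, although bounds on individual coefficients retain the root-$n$ rate.

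The lower bound is a worst case over designs, and the interval $J$ may be short. We do not know whether a similar design exists for the fixed effects moments of Example 1.

# Appendices

Throughout, $C$ denotes a finite constant that may change from line to line.

## A Proof of Proposition 1

Put $\beta=s+2$. For $H:\Theta\to\mathbb R$, let $\|H\|_*$ be the infimum of
$$
\int(1+\|x_\omega\|)^\beta\,\|F_\omega\|_{C^\beta}\,\nu(d\omega)
$$
over all measurable representations $H(\theta)=\int F_\omega(x_\omega'\theta)\,\nu(d\omega)$ on $\Theta$, with $\nu$ a positive measure. This quantity is homogeneous and countably subadditive.

**Step 1: smooth functions.** Let $H$ be smooth on $\mathbb R^d$. Fix a smooth cutoff $\chi$ that equals one on $\Theta$ and is supported in $2\Theta$. Fourier inversion of $\chi H$ is a representation with $x_\omega=\omega$ and sinusoidal $F_\omega$. Hence, for an integer $N>\beta+d$,
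$$
\|H\|_*\le C\int(1+\|\omega\|)^\beta\,|\widehat{\chi H}(\omega)|\,d\omega\le C\|H\|_{C^N(2\Theta)}. \tag{3}
$$

**Step 2: products.** We show that $\|\rho(\theta)f(\theta_j)\|_*<\infty$ if $\rho$ is smooth and $f\in C^\sigma$ has compact support. We may assume that $\rho$ has compact support.

Take a Littlewood–Paley decomposition $f=\sum_{l\ge0}f^{(l)}$ into real Schwartz functions. For $l\ge1$, the Fourier transform of $f^{(l)}$ is supported in $2^{l-1}\le|\tau|\le2^{l+1}$, and $\|f^{(l)}\|_\infty\le C2^{-l\sigma}$. Step 1 covers $l=0$. For $l\ge1$, write
$$
\rho(\theta)f^{(l)}(\theta_j)=\iint\hat\rho(\omega)\,\hat f^{(l)}(\tau)\,e^{i(\omega'\theta+\tau\theta_j)}\,d\omega\,d\tau
$$
and substitute $\omega=2^{-l}\tau y$. With $\mathbf e_j$ the $j$th coordinate vector, this gives
$$
\rho(\theta)f^{(l)}(\theta_j)=\int_{\mathbb R^d}F_{l,y}\big((\mathbf e_j+2^{-l}y)'\theta\big)\,dy,\qquad
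F_{l,y}(v)=\int m_y(2^{-l}\tau)\,\hat f^{(l)}(\tau)\,e^{i\tau v}\,d\tau .
$$
Here $m_y(\tau)=\chi_1(\tau)|\tau|^d\hat\rho(\tau y)$. The cutoff $\chi_1$ is even and smooth, has compact support away from zero, and equals one on $1/2\le|\tau|\le2$.

Since $\hat\rho$ is a Schwartz function, $\|m_y\|_{C^2}\le C(1+\|y\|)^{-N}$. The real function $F_{l,y}$ is therefore the convolution of $f^{(l)}$ with a kernel of $L^1$ norm at most $C(1+\|y\|)^{-N}$. Its frequencies are at most $2^{l+1}$, so Bernstein's inequality yields
$$
\|F_{l,y}\|_{C^\beta}\le C2^{l\beta}\|F_{l,y}\|_\infty\le C2^{-l(\sigma-\beta)}(1+\|y\|)^{-N}.
$$
Multiplied by $(2+\|y\|)^\beta$, this is integrable in $y$ and summable in $l$.

**Step 3: the attriters.** For $b\ge12d$, let
$$
\rho(\theta)=\sqrt{b^2+b\|\theta\|^2/(3d)}=b+\frac{\|\theta\|^2}{6d}+H_0(\theta).
$$
Taylor expansion and (3) give $\|H_0\|_*=O(1/b)$. Steps 1 and 2 give $\|\rho G\|_*<\infty$. Taking $b$ large and then $\varepsilon$ small makes $\|H\|_*$ as small as we wish for $H=H_0-\varepsilon\rho G$. We also require $\varepsilon<1$ and $\varepsilon|G|<1$ on $\Theta$.

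In a nearly optimal representation of $H$, absorb $\|x_\omega\|$ into $F_\omega$ and reweight $\nu$ in proportion to the integrand that defines $\|H\|_*$. This yields
$$
H(\theta)=\mathbb E\,F(\xi'\theta),\qquad\theta\in\Theta,
$$
for a random unit vector $\xi$ and a random function $F$ whose $C^\beta$ norm is uniformly small. Multiply $F$ by a fixed cutoff that equals one on $[-1,1]$. We may then assume that $F$ is supported in $[-2,2]$ and that $\frac d2\|F''\|_\infty\le\frac16$.

Let $k_0$ be an even, smooth, compactly supported density that equals $1/6$ on $[-2,2]$ and has $\int|y|k_0(y)\,dy=b$. It exists for large $b$, since the remaining mass can be placed far from the origin. For $|v|\le1$,
$$
\int|y-v|\,k_0(y)\,dy=b+\frac{v^2}6,\qquad\int|y-v|\,F''(y)\,dy=2F(v),\qquad\int F''(y)\,dy=0 .
$$

To generate an attriter, first draw $(\xi,F)$. With probability $1/d$, set $X=\xi$ and draw $Y$ from the density $k_0+\frac d2F''$. Otherwise draw $X$ uniformly from the unit sphere of $\xi^\perp$ and draw $Y$ from $k_0$. Then $\mathbb E[XX'\mid S=0]=I_d/d$, and so
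$$
a(\theta)=b+\frac{\|\theta\|^2}{6d}+H(\theta)=\rho(\theta)\big(1-\varepsilon G(\theta)\big)>0 .
$$
The density of $Y$ given $X$ is a mixture of densities with uniformly bounded $C^s$ norms. The design therefore has smoothness $s$.

**Step 4: the stayers.** Let $c_0=(1-p_0)/p_0$ and $\Lambda=\operatorname{diag}\big(b,\sqrt{b/(3d)}\,I_d\big)$. Draw $V$ uniformly from the unit sphere of $\mathbb R^{d+1}$, and set $(Y,X')'=c_0(d+1)\Lambda V$. Then $\mu(\theta)=c_0\Lambda(1,-\theta')'$, so $\|\mu(\theta)\|=c_0\rho(\theta)$. Condition (2) becomes $pc_0\le(1-p)(1-\varepsilon G(\theta))$, which is $G(\theta)\le t(p)$.

If $|t(p)|<1/2$, then $pc_0>(1-p)/2$. The stayers' contribution to $\mathbb E[VX']$ then has smallest singular value $pc_0\sqrt{b/(3d)}>1-p$. The attriters' contribution has operator norm at most $1-p$, so the sum has rank $d$. ∎

## B Proof of Theorem 1

Let $\Delta_n=\sup_{\mathbb B\times\Theta}|\hat\psi-\psi_p|$. The summands of $\hat\psi$ are uniformly bounded and uniformly Lipschitz in $(u,\theta)$. For such classes, the bracketing maximal inequality gives $\mathbb E\Delta_n\le C/\sqrt n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Bounded differences give $\operatorname{Var}\Delta_n\le C/n$. Hence
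$$
\mathbb E\Delta_n^2\le C_0/n, \tag{4}
$$
where $C_0$ does not depend on the distribution. Put $e_n=(\Delta_n+\eta_n)/\kappa$, so that $\mathbb Ee_n^2\le C/n$.

**Lemma 1.** *The sets $\Theta_I(p)$ decrease in $p$. If $e_n<\min(p,1-p)$, then*
$$
\Theta_I(p+e_n)\subset\hat\Theta_I\subset\Theta_I(p-e_n).
$$

*Proof.* For $q<p$, we have $\psi_q=(q/p)\psi_p+(1-q/p)h$, which gives monotonicity. By homogeneity it suffices to consider unit vectors $u$. If $\theta\in\Theta_I(p+e_n)$, the identity gives $\psi_p\ge\kappa e_n/(p+e_n)\ge\Delta_n$, and so $\hat\psi\ge0$. If $\theta\in\hat\Theta_I$, then $\psi_p\ge-\kappa e_n$, and the identity gives $\psi_{p-e_n}\ge-\kappa e_n+\kappa e_n/p\ge0$. ∎

**Part (i).** Cover $\Theta$ by at most $Cr^{-d}$ sets $A_j$ of diameter at most $r$. Let $p_j=\sup\{p:\Theta_I(p)\cap A_j\ne\emptyset\}$, with $\sup\emptyset=0$. Let $\operatorname{gap}_r(p)$ be the distance from $p$ to $\{0,1,p_1,p_2,\dots\}$.

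Suppose that $e_n<\operatorname{gap}_r(p)$. Any $A_j$ that meets $\Theta_I(p-e_n)$ has $p_j\ge p-e_n$, hence $p_j>p+e_n$, and so it also meets $\Theta_I(p+e_n)$. Both $\hat\Theta_I$ and $\Theta_I(p)$ lie between these two sets. Therefore
$$
P_p\big(d_H(\hat\Theta_I,\Theta_I(p))>r\big)\le P_p\big(e_n\ge\operatorname{gap}_r(p)\big)\le\min\Big\{1,\frac{C}{n\operatorname{gap}_r(p)^2}\Big\}. \tag{5}
$$
Each of the $O(r^{-d})$ points contributes at most $\int_{\mathbb R}\min\{1,C/(nx^2)\}\,dx=O(n^{-1/2})$ to the integral over $p$.

**Part (ii).** Let $\bar r_j=r_{4^j}$. By monotonicity, (1) implies $\sum_j2^{-j}\bar r_j^{-d}<\infty$. For each integer $K$ and all large $j$, the set of $p$ with $\operatorname{gap}_{\bar r_j}(p)\le K2^{-j}$ has measure at most $CK2^{-j}\bar r_j^{-d}$. By the Borel–Cantelli lemma, $2^j\operatorname{gap}_{\bar r_j}(p)\to\infty$ for almost every $p$.

For $4^{j-1}<n\le4^j$, we have $r_n\ge\bar r_j$. Thus (5) shows that the error exceeds $r_n$ with probability tending to zero. Applying this to $r_n/k$ for every integer $k$ gives the claim.

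**Part (iii).** The function $U(p)=\max_{\Theta_I(p)}T$ is monotone on the interval where $\Theta_I(p)\neq\emptyset$. It is therefore differentiable at almost every interior point. At such a point, Lemma 1 bounds the error by $U(p-e_n)-U(p+e_n)=O_P(n^{-1/2})$. ∎

## C Proof of Theorem 2

Put $R=3^d$, and let $\Theta$ be the unit ball.

**Lemma 2.** *Let $d\ge2$. There is a compactly supported $f$, belonging to $C^\sigma(\mathbb R)$ for every $\sigma<d$, such that $G(\theta)=\sum_{j=1}^d3^{j-1}f(\theta_j)$ takes values in $[0,1]$ and has the following property. For all integers $l\ge1$ and $0\le m<R^l$, some cube in $\Theta$ of side at least $3^{-l}/(2d)$ has $G\ge mR^{-l}$ throughout, with equality at its center.*

*Proof.* Let $\ell_l=\frac{3^{-l}}{2d}\cdot\frac{l+2}{l+1}$. The interval of level 0 is $[0,\ell_0]=[0,1/d]$. Inside each interval of level $l-1$, place three closed intervals of length $\ell_l$: one at each end and one in the center. These are the intervals of level $l$. Any two of them are separated by at least
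$$
w_l=\frac{\ell_{l-1}-3\ell_l}2=\frac{3^{1-l}}{4d\,l(l+1)}.
$$

Give the left, middle, and right intervals the digits $1$, $0$, and $2$. Take the step function that equals the digit on the $w_l/4$-neighborhood of each interval of level $l$ and vanishes elsewhere, and mollify it at scale $w_l/4$. The result $D_l$ takes values in $[0,2]$, equals the digit on each interval of level $l$, and satisfies $\|D_l\|_{C^\sigma}\le C_\sigma w_l^{-\sigma}$. Hence $f=\sum_{l\ge1}R^{-l}D_l$ converges in $C^\sigma$ for every $\sigma<d$.

We have $G=\sum_iR^{-i}E_i$, where $E_i(\theta)=\sum_j3^{j-1}D_i(\theta_j)\in[0,R-1]$. On a product of $d$ intervals of level $l$, the functions $E_1,\dots,E_l$ are constant. Every string in $\{0,\dots,R-1\}^l$ occurs on exactly one such cube. Choose the cube whose string is the base-$R$ expansion of $mR^{-l}$. The terms with $i>l$ are nonnegative. They vanish at the center, whose coordinates lie in middle intervals at all later levels. ∎

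**Step 1: the design.** Apply Proposition 1 to $G-1/2$ with $\sigma\in(s+2,d)$. Then $\Theta_I(p)=\{\theta\in\Theta:G(\theta)\le\tau(p)\}$, where $\tau(p)=t(p)+1/2$. Let $J=\{p:0<\tau(p)<1\}$. Its closure lies in $(0,1)$, and $\tau$ is a bi-Lipschitz map from $J$ onto $(0,1)$.

The rank claim is part of Proposition 1. The set $\Theta_I(p)$ has nonempty interior because $G$ vanishes at an interior point of $\Theta$.

**Step 2: part (i).** Suppose that $\tau(q)<mR^{-l}\le\tau(p)$. The cube of Lemma 2 is disjoint from $\Theta_I(q)$, while its center belongs to $\Theta_I(p)$. Thus
$$
d_H(\Theta_I(p),\Theta_I(q))\ge\frac{3^{-l}}{4d}. \tag{6}
$$
Given any $p,q\in J$ with $\tau(q)<\tau(p)$, choose $l$ with $R^{-l}\le\tau(p)-\tau(q)<R^{1-l}$. A suitable $m$ exists, and the right side of (6) exceeds $(\tau(p)-\tau(q))^{1/d}/(12d)$.

**Step 3: part (ii).** The laws $P_p$ and $P_q$ differ only in the distribution of $S$. By Pinsker's inequality, the laws of the sample satisfy
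$$
\operatorname{TV}(P_p^n,P_q^n)\le C_1\sqrt n\,|p-q|\le C_2\sqrt n\,|\tau(p)-\tau(q)|,\qquad p,q\in J. \tag{7}
$$
Write $\operatorname{err}_n(p,r)=P_p(d_H(\tilde\Theta_n,\Theta_I(p))\ge r)$. Suppose that two identified sets are at least $2r$ apart and that the total variation distance is at most $1/3$. The two events of an error below $r$ are disjoint, so Le Cam's two-point argument gives
$$
\operatorname{err}_n(p,r)+\operatorname{err}_n(q,r)\ge2/3. \tag{8}
$$
Take $q=p+1/(3C_1\sqrt n)$, use part (i), and integrate over those $p\in J$ with $q\in J$. This proves (ii), after decreasing $c$.

**Step 4: many bad intervals.** Since $Kr_n$ also violates (1), it suffices to prove (iii) for $K=1$ and then intersect over integers $K$. We index the distributions by $\tau\in(0,1)$. Define
$$
n_l=\min\Big\{n:\ r_n\le\frac{3^{-l}}{8d}\Big\},\qquad\delta_l=\min\Big\{\frac12,\ \frac{R^l}{6C_2\sqrt{n_l}}\Big\}.
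$$
Then $n_l\to\infty$. For large $n$, the largest $l$ with $n_l\le n$ satisfies $r_n^{-d}\le(24d)^dR^l$. Hence
$$
\sum_nn^{-3/2}r_n^{-d}\le C+C\sum_lR^l\sum_{n\ge n_l}n^{-3/2}\le C+C\sum_lR^ln_l^{-1/2}.
$$
The left side is infinite, so $\sum_l\delta_l=\infty$.

Call $\tau$ *bad at level $l$* if the corresponding $p$ has $\operatorname{err}_{n_l}(p,r_{n_l})\ge1/3$. For $1\le m<R^l$, consider the two open intervals of length $\delta_lR^{-l}$ on either side of $mR^{-l}$. By (6)–(8), any pair with one point in each interval contains a bad point. One of the two intervals is therefore entirely bad. Choose one such interval for each $m$, and let $B_l$ be their union. Then $|B_l|=\delta_l(1-R^{-l})$.

**Step 5: almost every point is bad infinitely often.** We use the second moment argument of Erdős and Rényi (1959). An interval $I$ meets at most $|I|R^k+2$ of the intervals that form $B_k$. Summing over the intervals of $B_l$ gives
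$$
|B_l\cap B_k|\le\delta_l\delta_k+2\delta_kR^{l-k},\qquad l<k .
$$
Let $N_L=\sum_{l\le L}\mathbf 1_{B_l}$ and $\Sigma_L=\sum_{l\le L}\delta_l$. Under Lebesgue measure on $(0,1)$, the mean of $N_L$ is $\Sigma_L+O(1)$ and its second moment is at most $\Sigma_L^2+C\Sigma_L$. Its variance is thus $O(\Sigma_L)$. By Chebyshev's inequality, $N_L\to\infty$ in measure, and by monotonicity almost everywhere. This proves (iii). ∎

## D Proof of Theorem 3

Let $g=\|\mu\|^2/a^2$, so that $\Theta_I(p)=\{\theta\in\Theta:g(\theta)\le\tau\}$ with $\tau=(1-p)^2/p^2$. For a subgradient $\zeta$ of the convex function $a$ at $\theta$, put
$$
\xi(\theta,\zeta)=\frac{\nabla\|\mu(\theta)\|^2}{a(\theta)^2}-\frac{2\|\mu(\theta)\|^2\,\zeta}{a(\theta)^3}.
$$
The pairs $(\theta,\zeta)$ with $\theta\in\Theta$ form a compact set, on which $\xi$ is continuous. The inequality $a(\vartheta)\ge a(\theta)+\zeta'(\vartheta-\theta)$ and a Taylor expansion give
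$$
g(\vartheta)\le g(\theta)+\xi'(\vartheta-\theta)+C\|\vartheta-\theta\|^2 \tag{9}
$$
for nearby $\theta,\vartheta\in\Theta$, and for all pairs after enlarging $C$.

Let $\mathcal K$ be the set of $\theta\in\Theta$ for which some $\zeta$ gives $\xi'(\vartheta-\theta)\ge0$ for all $\vartheta\in\Theta$. This set is compact.

**Step 1: the rate is root-$n$ if $\tau\notin g(\mathcal K)$.** By compactness, there are $\gamma,\delta_0>0$ such that every $\theta$ with $|g(\theta)-\tau|\le\delta_0$ admits $\vartheta\in\Theta$ with $\xi'(\vartheta-\theta)\le-3\gamma$.

Let $\delta\le\delta_0$ and $g(\theta_0)\le\tau+\delta$. Let $\theta_1$ minimize $(g(\theta)-\tau+\delta)_++\gamma\|\theta-\theta_0\|$ over $\Theta$. The minimum is at most $2\delta$, so $\|\theta_1-\theta_0\|\le2\delta/\gamma$ and $g(\theta_1)\le\tau+\delta$.

Suppose that $g(\theta_1)>\tau-\delta$, and move a small fraction $v$ of the way from $\theta_1$ to the corresponding $\vartheta$. By (9), the first term falls by at least $3\gamma v-O(v^2)$, while the second rises by at most $2\gamma v$. This contradicts minimality. Hence $\{g\le\tau+\delta\}$ and $\{g\le\tau-\delta\}$ are within Hausdorff distance $2\delta/\gamma$, and Lemma 1 gives the rate.

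It remains to show that $g(\mathcal K)$ has measure zero.

**Step 2: smoothness $d-2$.** The second derivative of $v\mapsto\mathbb E[\,|Y-v|\mid X=x,S=0]$ is twice the conditional density. By dominated convergence, $a$ and $g$ are $d$ times continuously differentiable near $\Theta$. Each point of $\mathcal K$ is a critical point of $g$ or of its restriction to the unit sphere. The Morse–Sard theorem states that a real $C^d$ function on a manifold of dimension at most $d$ has a null set of critical values (Sard, 1942).

**Step 3: $d\le2$.** We adapt the usual argument for planar Sard theorems (compare Bates, 1993, and Pavlica and Zajíček, 2006). At an interior point of $\mathcal K$, we have $\xi=0$. At a boundary point, $\xi=-\|\xi\|\theta$, so $\xi'(\vartheta-\theta)=\|\xi\|\,\|\vartheta-\theta\|^2/2$ for $\vartheta$ on the boundary. Let $\mathcal K_0$ be either the interior or the boundary part of $\mathcal K$, viewed as a subset of $\mathbb R^2$. By (9), for some $L$,
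$$
|g(\vartheta)-g(\theta)|\le L\|\vartheta-\theta\|^2,\qquad\theta,\vartheta\in\mathcal K_0. \tag{10}
$$

If (10) holds for all sufficiently close pairs in a set $E$, covering $E$ by small squares gives $|g(E)|\le2L|E|$ for the outer measures. The points of $\mathcal K_0$ that are not Lebesgue density points therefore have a null image.

Let $\theta\in\mathcal K_0$ be a density point, and fix an integer $N$. Any sufficiently close $\vartheta\in\mathcal K_0$ is joined to $\theta$ by $N$ steps within $\mathcal K_0$, each of length at most $2\|\vartheta-\theta\|/N$. For such $\vartheta$, (10) holds with $4L/N$ in place of $L$. Let $E_j$ consist of the density points for which this is so whenever $\|\vartheta-\theta\|\le1/j$. These sets increase to the set of all density points, and $|g(E_j)|\le8L|\mathcal K_0|/N$. Letting $j\to\infty$ and then $N\to\infty$ shows that $g(\mathcal K_0)$ is null. ∎

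## E Proof of Corollary 1

If $\Delta_n\le\eta_n$, then $\Theta_I(p)\subset\hat\Theta_I$. Part (i) follows from (4) and Markov's inequality.

For part (ii), let $p_n=p-(\gamma_n/c)^d$. By Theorem 2(i) and nestedness, for large $n$ some $\theta_n\in\Theta_I(p_n)$ lies at distance at least $\gamma_n$ from $\Theta_I(p)$. Under $P_{p_n}$, it is rejected with probability at most $\alpha+o(1)$. Since $\sqrt n(p-p_n)\to0$, (7) gives the same bound under $P_p$. ∎

## F Proof of Proposition 2

The bound (4) is uniform in $\lambda$, because the bounds and Lipschitz constants of the summands are. Assumption 3 gives $\Theta_I^{\lambda-e_n}\subset\hat\Theta_I^\lambda\subset\Theta_I^{\lambda+e_n}$ whenever $e_n<\min(\lambda,1-\lambda)$. This is Lemma 1 with $p$ replaced by $1-\lambda$. The rest of Appendix B uses only (4) and that lemma. ∎
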